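# Erasure-aware bi-Lipschitz embeddings: the threshold is 31.7%

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a bi-Lipschitz embedding can be erased. An adversary deletes a fraction β of the measurements, and the receiver learns new nonnegative gains for the rest from the training data. In high dimension, arbitrarily small distortion can be guaranteed if and only if β ≤ P(|g| > 1) = 0.3173…, where g is standard normal. Below this threshold, the excess error O(√(ln M/r)) of the AMUSE design of Sadeghian, Bah and Cevher can be kept under every erasure pattern, with no extra energy. Above it, we find the optimal distortion exactly, in every dimension. We also find the exact high-dimensional optimum when all gains must be equal. Both lower bounds hold for data-adaptive nonlinear designs with any number of measurements and any energy.

## I. Introduction

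The Johnson–Lindenstrauss (JL) lemma [2] embeds p points in O(ε⁻² ln p) dimensions with distortion 1+ε, and this order is optimal in general [3]. The embedding can also be learned from the data [4]. Sadeghian, Bah and Cevher [1] do so under an energy budget. On M secants, their algorithm AMUSE comes with an excess error bound of O(√(ln M/r)) after r rows.

They call their design a *digital fountain*, because rows can be appended without altering earlier ones. A fountain in the sense of coding theory [5] offers more: it does not matter which symbols arrive. We ask how far the guarantee of [1] extends from prefixes of the rows to arbitrary subsets.

**Definition 1.** Let 𝒳 ⊂ ℝⁿ, 0 < β < 1 and K ≥ 1. A map f = (f₁,…,f_r): 𝒳 → ℝʳ is a *(β,K)-fountain* for 𝒳 if, for every S ⊂ [r] with |S| ≥ (1−β)r, there are gains wᵢ ≥ 0 such that

$$\|x-y\|^2\le\sum_{i\in S}w_i\,(f_i(x)-f_i(y))^2\le K\|x-y\|^2\quad\text{for all }x,y\in\mathcal X. \tag{1}$$

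The fountain is *rigid* if, for each S, the gains can be taken equal to one another.

After rescaling, (1) gives the restricted isometry constant (RIC) δ = (K−1)/(K+1) on the secants of 𝒳.

Our main contribution is the exact value of the best K. Let T_{n−1} have Student's distribution with n−1 degrees of freedom, and define τₙ(β) by P(|T_{n−1}| > τₙ(β)) = β. The infimum of the K for which every finite subset of ℝⁿ has a (β,K)-fountain is

$$K_n(\beta)=\max\{1,\ \tau_n(\beta)^{-2}\}. \tag{2}$$

It equals 1 exactly when β ≤ βₙ := P(|T_{n−1}| > 1). These thresholds satisfy βₙ ≥ β\* and βₙ → β\*, where β\* := P(|g| > 1). A random matrix with O(ln p) rows comes arbitrarily close to (2), and no design does better in the worst case.

For rigid fountains, the corresponding infimum over finite sets in all dimensions is

$$K_{\rm rig}(\beta)=\sup\Big\{\frac{\mathbb E[a(g,h)\,h^2]}{\mathbb E[a(g,h)\,g^2]}\ :\ 0\le a\le1,\ \ \mathbb E\,a(g,h)=1-\beta\Big\}, \tag{3}$$

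where a ranges over measurable functions. This exceeds 1 for every β > 0.

**Notation:** Norms of vectors are Euclidean, and n, p ≥ 2. The variables g, h, g₀, g₁, … are independent standard normals, and C denotes absolute constants. The secant set 𝒮(𝒳) consists of the vectors (x−y)/‖x−y‖ for distinct x, y ∈ 𝒳. For p points it has M ≤ p² elements. PSD means positive semidefinite.

**Outline:** Section II reviews earlier work, and Section III gives the design. Section IV proves the guarantees and the lower bounds. Section V evaluates the formulas, and Section VI concludes.

## II. Background and problem description

Earlier work on erasures concerns the rigid case. A rigid linear (β,K)-fountain for all of ℝⁿ is a *numerically erasure-robust frame* with condition number √K, as introduced by Fickus and Mixon [6]. By averaging over spherical caps, they excluded such frames in high dimension when β > P(|g| ≤ √K). That obstruction begins only at β ≈ 0.68. Wang [7] showed that Gaussian frames keep a bounded condition number at every erasure rate below 1.

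Voroninski and Xu [8] proved an erasure-robust JL lemma, and Lu [10] treated Bernoulli matrices. Han and Xu [9] gave sharp estimates for Gaussian matrices, which tolerate an erasure rate of order δ/ln(1/δ) at RIC δ. These results concern particular random ensembles, so they leave room for a learned design to do better. Theorem 3 closes that possibility, and it replaces the obstruction of [6] by the exact value.

AMUSE returns a nonnegative combination B = ΦᵀΦ of rank-one terms, one for each measurement. It is therefore natural to learn the coefficients again after a loss, as Definition 1 allows. The surviving rows, rescaled, remain the sensing matrix. We do not let the receiver mix different measurements, since one could then simply append an erasure code to a JL map.

Frames that can be rescaled to be tight are called *scalable*. Kutyniok, Okoudjou, Philipp and Tuley [11] characterized them through quadratic cones, and we use an approximate form of that duality. We then need the least Gaussian measure of such a cone. He, Luo, Nie and Zhang [12] showed that an indefinite Gaussian quadratic form is at least its mean with probability above 3/100. Lemma 1 gives the sharp bound for our cones.

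We have not found Lemma 1 in the literature. Its method, which moves weight between coefficients and locates a mode, comes from Székely and Bakirov [13] and Roosta-Khorasani and Székely [14]. The uniform estimate in Theorem 1 is a margin argument as in [15]. Lemma 2 is a discrete form of Dorronsoro's quantitative differentiation [16].

## III. Proposed design and calibration algorithm

The rows φ₁, φ₂, … are independent and uniform on the sphere of radius √n. The design is thus nested in the sense of [1]. Corollary 1 adapts it to an energy budget.

### A. Reformulation of (1)

As in [1], we pass to a zero-sum game. Fix a finite set 𝒳 and a PSD matrix A₀ of trace one, which will measure energy. Let

$$\mathcal C=\operatorname{conv}\big(\{vv^T:v\in\mathcal S(\mathcal X)\}\cup\{A_0\}\big).$$

Let K > 1. For z ∈ [0,1]^S put B(z) = r⁻¹ Σ_{i∈S} zᵢφᵢφᵢᵀ. Write m₋(z) and m₊(z) for the minimum and maximum of ⟨B(z),A⟩ over A ∈ 𝒞. The minimax theorem gives

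$$\nu(S):=\max_z\,[K m_-(z)-m_+(z)]=\min_{A,A'\in\mathcal C}\ \frac1r\sum_{i\in S}\big(\varphi_i^T(KA-A')\varphi_i\big)_+ . \tag{4}$$

### B. Calibration algorithm

> **Algorithm 1**
> **Input:** the surviving set S and the target K.
> 1. Find a maximizer z in (4) by linear programming.
> 2. **Return** wᵢ = zᵢ/(r·m₋(z)) for i ∈ S.

Suppose that ν(S) > 0. Then m₊ ≤ Km₋ and (K−1)m₋ ≥ ν(S). Hence the output satisfies (1) for fᵢ(x) = ⟨φᵢ,x⟩, and also

$$\sum_{i\in S}w_i\,\varphi_i^TA_0\varphi_i\le K,\qquad w_i\le\frac{K-1}{r\,\nu(S)}. \tag{5}$$

It remains to bound ν(S) from below for all S at once.

## IV. Analysis

### A. A sharp inequality for quadratic forms

**Lemma 1.** *Let A, A′ be n×n PSD matrices of trace one, let 0 < t ≤ 1, and let G be a standard Gaussian vector. Then*

$$P\big(G^TAG\ge t^2\,G^TA'G\big)\ \ge\ P(|T_{n-1}|\ge t)\ \ge\ P(|g|\ge t).$$

*Proof.* Let λ₁ ≥ … ≥ λₙ be the eigenvalues of A − t²A′. Their sum is m = 1−t² ≥ 0. We must bound P(Z < 0), where Z = Σλ_k g_k². We may assume λₙ < 0, and then λ₁ > 0.

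We claim that if j ≠ 1 and λ_j > 0, then replacing (λ₁,λ_j) by (λ₁+λ_j, 0) does not decrease P(Z < 0).

Fix σ > 0. The variable Z+σg₀ has a smooth density q and characteristic function

$$\chi(\xi)=e^{-\sigma^2\xi^2/2}\prod_k(1-2i\lambda_k\xi)^{-1/2}.$$

Normal and gamma laws are self-decomposable, and this class is closed under real scalings and convolution. Yamazato's theorem [17] says that every self-decomposable law on ℝ is unimodal. Thus q is unimodal.

Let E, E′ be independent exponential variables of mean 2, so that λE has characteristic function (1−2iλξ)⁻¹. For a random variable Y with characteristic function χ_Y, Fourier inversion gives

$$\mathbb E\,q'(-Y)=\frac1{2\pi}\int(-i\xi)\,\chi(\xi)\chi_Y(\xi)\,d\xi.$$

Direct differentiation shows that

$$\frac{\chi'}{\chi}=im-\sigma^2\xi-\sum_k\frac{2\lambda_k^2\,\xi}{1-2i\lambda_k\xi},\qquad \frac{(\partial_{\lambda_1}-\partial_{\lambda_j})\chi}{\chi}=\frac{2(\lambda_1-\lambda_j)(-i\xi)^2}{(1-2i\lambda_1\xi)(1-2i\lambda_j\xi)}.$$

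Since ∫χ′ = 0, the first identity yields

$$m\,q(0)=\sigma^2q'(0)+2\sum_k\lambda_k^2\,\mathbb E\,q'(-\lambda_kE). \tag{6}$$

Put Y = λ₁E+λ_jE′. Inverting the second identity and integrating over the negative axis yields

$$(\partial_{\lambda_1}-\partial_{\lambda_j})\,P(Z+\sigma g_0<0)=2(\lambda_1-\lambda_j)\,\mathbb E\,q'(-Y). \tag{7}$$

We show that 𝔼q′(−Y) ≥ 0. This is clear if q has a nonnegative mode. Otherwise let −y₀ < 0 be a mode. Then q′(−y) ≤ 0 for y < y₀, and q′(−y) ≥ 0 for y > y₀.

The left side of (6) is nonnegative. On the right, the first term and the terms with λ_k < 0 are nonpositive. So some eigenvalue λ ∈ (0,λ₁] satisfies 𝔼q′(−λE) ≥ 0. On y > 0, the ratio Λ(y) of the density of Y to that of λE is a positive multiple of

$$e^{\,y/(2\lambda)-y/(2\lambda_1)}\int_0^ye^{\,s/(2\lambda_1)-s/(2\lambda_j)}\,ds,$$

which is nondecreasing in y. Therefore

$$\mathbb E\,q'(-Y)=\mathbb E[\Lambda(\lambda E)\,q'(-\lambda E)]\ge\Lambda(y_0)\,\mathbb E\,q'(-\lambda E)\ge0.$$

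As weight moves from λ_j to λ₁, the sum m is unchanged and λ₁ stays largest. So (7) is nonnegative along the whole path. Letting σ → 0 proves the claim, since a nonzero Gaussian quadratic form has no atoms.

Let s₊ be the sum of the positive eigenvalues. Then s₊ ≤ tr A = 1, so the negative eigenvalues have total magnitude s₊ − (1−t²) ≤ t²s₊. Merge all the positive eigenvalues using the claim. This gives

$$P(Z<0)\le\mathbb E\,H\Big(\sum_{k=2}^nc_kg_k^2\Big),\qquad c_k\ge0,\quad\sum_k c_k\le t^2,$$

where H(x) = P(g² < x). The function H is increasing and concave on [0,∞). The right side is therefore increasing, concave and symmetric in (c_k). It is largest at c_k = t²/(n−1), where it equals P(|T_{n−1}| < t). By Jensen's inequality this is at most H(t²). ∎

### B. Calibration guarantees

**Theorem 1.** *Let 𝒳 ⊂ ℝⁿ have at most p points, and let t, ε ∈ (0,1]. Put K = (1+ε)/t², and suppose that γ := P(|T_{n−1}| ≥ t) − β is positive. If*

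$$r\ge C\,K^2(\varepsilon\gamma)^{-2}\ln p,$$

*then with probability at least 1 − exp(−γ²r/8) the rows φ₁,…,φ_r form a (β,K)-fountain for 𝒳. On this event, every S with |S| ≥ (1−β)r has ν(S) ≥ εγ/2, and Algorithm 1 finds gains satisfying (1) and (5).*

*Proof.* For A, A′ ∈ 𝒞 put Zᵢ = φᵢᵀ(KA−A′)φᵢ. Since ‖φᵢ‖² = n,

$$Z_i-\varepsilon=K\,\varphi_i^T(A-t^2A'')\varphi_i,\qquad A''=\frac{A'+\varepsilon I/n}{1+\varepsilon}.$$

The matrix A″ is PSD with trace one, and the sign of this form depends only on the direction of φᵢ. Lemma 1 thus gives P(Zᵢ ≥ ε) ≥ β+γ. With ψ(x) = min{x₊, ε}, it follows that 𝔼ψ(Zᵢ) ≥ ε(β+γ).

Consider

$$D=\sup_{A,A'\in\mathcal C}\Big(\mathbb E\,\psi(Z_1)-\frac1r\sum_{i=1}^r\psi(Z_i)\Big).$$

The function ψ is 1-Lipschitz and vanishes at 0. With independent random signs σᵢ, symmetrization and contraction [18] give

$$\mathbb E D\le CK\,\mathbb E\max_{A\in\mathcal C}\Big|\frac1r\sum_{i=1}^r\sigma_i\,\varphi_i^TA\varphi_i\Big|.$$

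The maximum is attained at one of at most p²+1 extreme points. For a unit vector v, the even moments of ⟨φᵢ,v⟩ are at most those of g. Hence each summand is centered and subexponential with an absolute constant. As r ≥ ln p, Bernstein's inequality and a union bound give

$$\mathbb ED\le CK\sqrt{\ln p/r}\le\varepsilon\gamma/4.$$

Changing one row changes D by at most ε/r. By the bounded differences inequality, D ≤ εγ/2 with the stated probability.

On this event, take any A, A′ and any S with |S| ≥ (1−β)r. Each erased row contributes at most ε to Σψ(Zᵢ), so

$$\frac1r\sum_{i\in S}(Z_i)_+\ge\varepsilon(\beta+\gamma/2)-\varepsilon\beta=\varepsilon\gamma/2.$$

By (4), ν(S) ≥ εγ/2. Section III-B completes the proof. ∎

Every K > Kₙ(β) is reached by taking ε small and t slightly below min{1, τₙ(β)}. For β < βₙ we may take t = 1. The number of rows then has the JL order, and (5) gives wᵢ ≤ 2/(γr). So no gain exceeds a constant multiple of the usual JL gain 1/r.

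The failure probabilities are summable in r. Hence, almost surely, all sufficiently long prefixes of a single stream of rows are fountains.

We can now carry the guarantee of [1, Corollary 1] over to arbitrary erasures.

**Corollary 1.** *Let |𝒳| = p. Let B\* ≠ 0 be PSD with tr B\* ≤ b and |vᵀB\*v − 1| ≤ δ\* on 𝒮(𝒳). Let β < β\* and r ≥ C(β\*−β)⁻² ln p, and use the rows aᵢ = (B\*)^{1/2}φᵢ. With probability at least 1−1/p, every S with |S| ≥ (1−β)r admits nonnegative gains for which B̂ = Σ_{i∈S} wᵢaᵢaᵢᵀ satisfies*

$$\operatorname{tr}\hat B\le b,\qquad\max_{v\in\mathcal S(\mathcal X)}|v^T\hat Bv-1|\le\delta^*+\frac{C}{\beta^*-\beta}\sqrt{\frac{\ln p}{r}}.$$

*Proof.* Apply Theorem 1 to the set (B\*)^{1/2}𝒳 with t = 1 and A₀ = B\*/tr B\*. Take ε to be the last term in the display, which is at most 1 by the assumption on r. Lemma 1 gives γ ≥ β\*−β.

Divide the resulting gains by K = 1+ε. The trace bound then follows from (5). By (1), vᵀB̂v lies between vᵀB\*v/(1+ε) and vᵀB\*v, which gives the error bound. ∎

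One may take B\* to be an optimum of the design problem of [1] with the rank constraint removed. That problem is a semidefinite program, and its value is at most that of any rank-constrained version.

### C. Lower bound for all designs

**Theorem 2.** *Let 1 ≤ K < Kₙ(β). There is R = R(n,β,K) such that the grid {0,…,R}ⁿ has no (β,K)-fountain, linear or not, with any number of measurements.*

We first reduce to linear maps. The gains may be unbounded, so the reduction must control each coordinate separately.

**Lemma 2.** *Let 0 < β′ < β and K′ > K ≥ 1. For each n there is R with the following property. If {0,…,R}ⁿ has a (β,K)-fountain, then ℝⁿ has a linear (β′,K′)-fountain. If the former is rigid, so is the latter.*

*Proof.* Fix a small η > 0 with (1−β′)(1−η) ≥ 1−β. Choose a finite V ⊂ ℤⁿ∖{0} whose directions form an η-net of the unit sphere. Constants C_V depend only on V and n. We will choose an integer J, and then R, independently of the fountain f.

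Let ρ: ℤⁿ → {0,…,R}ⁿ replace each coordinate by its distance to 2Rℤ. The functions Fᵢ = fᵢ∘ρ are 2R-periodic. For x uniform in {0,…,2R−1}ⁿ, put

$$\mathcal E_i=\frac1n\sum_{j=1}^n\mathbb E\,(F_i(x+e_j)-F_i(x))^2.$$

The map ρ sends lattice edges to lattice edges. Hence any gains satisfying (1) obey

$$\sum_{i\in S}w_i\mathcal E_i\le K. \tag{8}$$

Choose s uniformly from {1,2,4,…,2^{J−1}}, independently of x. Define

$$D_vF_i=\frac{F_i(x+sv)-F_i(x)}s,\qquad a_i=(D_{e_j}F_i)_{j\le n},\qquad\Delta_i=\sum_{v\in V}\big(D_vF_i-\langle a_i,v\rangle\big)^2.$$

As a function of x, the difference D_vFᵢ − ⟨aᵢ,v⟩ is obtained from Fᵢ by the Fourier multiplier

$$\frac1s\Big[e^{\mathrm is\langle\xi,v\rangle}-1-\sum_jv_j(e^{\mathrm is\xi_j}-1)\Big],\qquad\xi\in[-\pi,\pi]^n.$$

The first-order terms cancel, so its modulus is at most C_V min{s‖ξ‖², 1/s}. The squares of these bounds, summed over all dyadic s, total at most C_V‖ξ‖². Moreover ‖ξ‖² ≤ (π²/4) Σ_j |e^{iξ_j}−1|². Parseval's identity therefore gives

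$$\mathbb E\,\Delta_i\le C_V\,\mathcal E_i/J.$$

Call i *good* if Δᵢ ≤ η²ℰᵢ/K. If ℰᵢ = 0, then Fᵢ is constant and i is always good. For J large, Markov's inequality shows that each i is bad with probability at most η/3. So with probability at least 2/3, the set I of good indices has size at least (1−η)r.

For R large, with probability at least 2/3 every coordinate of x is farther than 2^J max_{v∈V}‖v‖ from Rℤ. In that case ‖ρ(x+sv) − ρ(x)‖ = s‖v‖ for all v ∈ V. Fix x and s for which both events occur. Our linear map has the rows aᵢ, i ∈ I.

Let S ⊂ I with |S| ≥ (1−β′)|I|. Then |S| ≥ (1−β)r, so f has gains w for S. Put N(y) = (Σ_{i∈S} wᵢ⟨aᵢ,y⟩²)^{1/2}. By (8), Σ_{i∈S} wᵢΔᵢ ≤ η². Now (1), the triangle inequality and ‖v‖ ≥ 1 give

$$(1-\eta)\|v\|\le N(v)\le(\sqrt K+\eta)\|v\|\qquad(v\in V).$$

Since N is a seminorm, the net property bounds it on the whole unit sphere. Its maximum there is at most U = (√K+η)/(1−η), and its minimum is at least 1−η−ηU. For η small, the squared ratio of these bounds is at most K′. Multiplying all gains by a common factor gives (1) on ℝⁿ with K′ in place of K. Equal gains remain equal. ∎

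*Proof of Theorem 2.* Here Kₙ(β) = τₙ(β)⁻². By continuity, choose β′ < β and K′ > K so that t = τₙ(β′) satisfies t²K′ < 1. By Lemma 2, it suffices to exclude a linear (β′,K′)-fountain for ℝⁿ.

Suppose that one exists, with rows a₁,…,a_r. Draw u uniformly from the unit sphere, and erase row i if

$$\langle a_i,u\rangle^2>\frac{t^2}{n-1}\big(\|a_i\|^2-\langle a_i,u\rangle^2\big).$$

A nonzero row is erased with probability P(|T_{n−1}| > t) = β′, and a zero row is never erased. So some u erases at most β′r rows.

The survivors have gains for which all eigenvalues of B = Σwᵢaᵢaᵢᵀ lie in [1,K′]. Each survivor satisfies the reverse of the erasure inequality. Summing with the gains, we obtain

$$1\le u^TBu\le t^2\,\frac{\operatorname{tr}B-u^TBu}{n-1}\le t^2K'<1,$$

a contradiction. ∎

Theorems 1 and 2 together prove (2).

### D. Rigid fountains

Define τ(β) by P(|g| > τ(β)) = β, and put ℓ(β) = 𝔼[g²; |g| ≤ τ(β)]. This is the least possible denominator in (3), and the numerator is at most 1. Taking a to be the indicator of |g| ≤ τ(β) gives the lower bound in

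$$\frac{1-\beta}{\ell(\beta)}\le K_{\rm rig}(\beta)\le\frac1{\ell(\beta)}. \tag{9}$$

**Theorem 3.**

*(a) Let K > K_rig(β), and put κ = (K − K_rig(β))ℓ(β). A standard Gaussian matrix with r ≥ CK²κ⁻² ln p rows is a rigid (β,K)-fountain for any given set of p points, with probability at least 1−1/p.*

*(b) Let 1 ≤ K < K_rig(β). For every sufficiently large n there is R such that {0,…,R}ⁿ has no rigid (β,K)-fountain, linear or not, with any number of measurements.*

*Proof.* (a) Let G be a standard Gaussian vector and Ω an event of probability 1−β. The matrix 𝔼[GGᵀ; Ω] has least eigenvalue at least ℓ(β). Its condition number is at most K_rig(β). To see this, let g and h be the coordinates of G along orthonormal eigenvectors for the smallest and largest eigenvalues, and take a = P(Ω | g,h) in (3).

For secants u and v, put Z = K⟨G,u⟩² − ⟨G,v⟩². By the previous paragraph, 𝔼[Z; Ω] ≥ κ for every such Ω. The variable Z has no atoms. Let θ be its (1−β)-quantile, and take Ω = {Z ≤ θ}. Then θ > 0 and

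$$\mathbb E\min\{Z,\theta\}-\beta\theta=\mathbb E[Z;\Omega]\ge\kappa.$$

Let Zᵢ be the copy of Z given by row i. For |S| ≥ (1−β)r,

$$\frac1r\sum_{i\in S}Z_i\ge\frac1r\sum_{i=1}^r\min\{Z_i,\theta\}-\beta\theta.$$

Since |min{Z,θ}| ≤ |Z|, the summands have subexponential norm at most CK. By Bernstein's inequality, with probability at least 1−1/p the right side is positive for all of the at most p⁴ pairs (u,v). For each S, the largest squared length of the image of a secant is then less than K times the smallest. A common gain gives (1).

(b) Choose K < K′ < K″ < K_rig(β). There is a smooth, compactly supported a: ℝ² → [0,1] with

$$\mu:=\mathbb E[a(g,h)(h^2-K''g^2)]>0,\qquad\mathbb E\,a(g,h)>1-\beta.$$

Indeed, take a near-maximizer in (3), mix in a small multiple of the constant 1, and approximate in L². Choose β′ ∈ (0,β) and η > 0 with 𝔼a ≥ 1−β′+2η. Let L be a Lipschitz constant of Ψ(x,y) = a(x,y)(y² − K″x²). None of these choices depends on n.

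By Lemma 2, it suffices to exclude a rigid linear (β′,K′)-fountain for ℝⁿ. Suppose that one exists. After a common rescaling, write its rows as √πᵢ·θᵢ, with unit vectors θᵢ and Σπᵢ = 1. Taking S = [r] shows that r ≥ n and that Σπᵢθᵢθᵢᵀ has operator norm at most K′/n.

Let u and v be independent standard Gaussian vectors, and put

$$z_i=a(\langle\theta_i,u\rangle,\langle\theta_i,v\rangle),\qquad c_i=\pi_i\big(\langle\theta_i,v\rangle^2-K''\langle\theta_i,u\rangle^2\big).$$

The variable Y = Σcᵢzᵢ = ΣπᵢΨ(⟨θᵢ,u⟩,⟨θᵢ,v⟩) has mean μ. By Cauchy–Schwarz and the operator norm bound, it is L√(K′/n)-Lipschitz in (u,v). The Gaussian Poincaré and Chebyshev inequalities give

$$P(Y\le0)\le\frac{L^2K'}{n\mu^2}.$$

Also, P(K′‖v‖² ≥ K″‖u‖²) → 0 as n → ∞. Finally, r⁻¹Σzᵢ lies in [0,1] and has mean at least 1−β′+2η. It is therefore at least 1−β′+η with probability at least η.

For n large we have ηr ≥ 1, and we can fix u and v with

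$$\sum_ic_iz_i>0,\qquad K'\|v\|^2<K''\|u\|^2,\qquad\sum_iz_i\ge\lceil(1-\beta')r\rceil.$$

The polytope {z ∈ [0,1]ʳ : Σzᵢ ≥ ⌈(1−β′)r⌉} has integral vertices. So some S with |S| ≥ (1−β′)r has Σ_{i∈S} cᵢ > 0. If w is the common gain for this S, then (1) gives

$$0<w\sum_{i\in S}c_i\le K'\|v\|^2-K''\|u\|^2<0,$$

a contradiction. ∎

As β → 0, we have 1−ℓ(β) = (2+o(1))β ln(1/β). By (9), the optimal rigid RIC is therefore (1+o(1))β ln(1/β). The logarithmic loss that Han and Xu found for Gaussian matrices is thus unavoidable for every design.

### E. Generalization bounds

The gains can also be chosen to work for all sparse signals.

**Corollary 2.** *Let β < β\*, 0 < δ < 1 and 1 ≤ k ≤ n. Suppose that r ≥ C(β\*−β)⁻²δ⁻² k ln(en/k). With probability at least 1 − exp(−(β\*−β)²r/8), every set of at least (1−β)r of the rows φ₁,…,φ_r can be rescaled to have RIC at most δ on all k-sparse vectors.*

*Proof.* Let 𝒳 consist of the origin and, for each support of size k, a 1/4-net of the unit sphere on that support. We may take |𝒳| ≤ 1+(9en/k)^k. Apply Theorem 1 with t = 1 and ε = δ/2.

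The matrix B = Σwᵢφᵢφᵢᵀ then satisfies |vᵀ(B−I)v| ≤ δ/2 on each net. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a 1/4-net. So every k×k principal submatrix of B−I has norm at most δ. ∎

This is an existence statement: the linear program it uses has size exponential in k.

## V. Numerical values

The table evaluates (2), as n → ∞, and the lower bound in (9). Entries are worst-case RICs.

| Erased fraction β | 0.1 | 0.3 | 0.4 | 0.5 | 0.7 |
|---|---|---|---|---|---|
| Learned gains (optimum) | 0 | 0 | 0.171 | 0.375 | 0.741 |
| Equal gains (lower bound) | 0.23 | 0.52 | 0.64 | 0.75 | 0.90 |

At 30% erasures, no rigid design can guarantee an RIC below 0.52, while learned gains bring it arbitrarily close to 0. In low dimension the threshold is higher: β₂ = 1/2 and β₃ = 1 − 1/√3 ≈ 0.423.

## VI. Conclusions

The nested guarantee of [1] can be extended to arbitrary erasure of any fixed fraction of the rows below P(|g| > 1). The energy and the order of the excess error are unchanged, provided the gains are learned again. In high dimension no design tolerates a larger fraction with vanishing distortion, and (2) gives the exact cost of going further. With equal gains every positive erasure rate has a cost, given exactly by (3). We have not optimized the size of the grids in the lower bounds, or the growth of the number of rows near the threshold.
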